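# Robust Chaos of the Nash Map in Strongly Biased Matching Pennies

Claude

*Autonomous unpublished manuscript*

**Abstract:** In Matching Pennies, iterating Nash's better response map leads every state except the equilibrium to a single orbit of period eight. We show that the same map can be chaotic in zero-sum $2\times2$ games with a unique mixed equilibrium. One player is charged a fee for playing Heads, which lowers the opponent's equilibrium probability of Heads to $p$. For every stake outside an explicit sequence, and for all sufficiently small $p$, no periodic orbit is stable and every orbit except the equilibrium has a positive Lyapunov exponent. Moreover, the limit set of almost every orbit has Hausdorff dimension at least $2-K/\log(1/p)$, where $K$ depends only on the stake. The admissible stakes include the usual one and arbitrarily small ones, and the conclusions survive small changes of all the payoffs.

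## 1 Introduction

Nash [1951] obtained equilibria as the fixed points of a map that shifts each player's probability toward the pure strategies which currently do better than his mixed strategy. Read as a rule for revising play from one period to the next, this *Nash map* is a dynamical system. Becker, Chakrabarti, Geller, Kitchens and Misiurewicz [2007a] determined its dynamics for Matching Pennies. The equilibrium repels, there is exactly one other periodic orbit, and that orbit, of period eight, attracts every remaining point. They close by asking what happens in other games.

Later work suggests that games of the same type might be just as simple. The same authors [2007b] announced a division of $2\times2$ games into three dynamical classes, one of which contains Matching Pennies. Geller, Kitchens and Misiurewicz [2010] studied Matching Pennies with small stakes and found attracting invariant closed curves. For small stakes the Nash map is a fine discretization of the Brown–von Neumann–Nash differential equation, whose solutions approach equilibrium in zero-sum games (Hofbauer and Sandholm [2009]). One might therefore hope to extend the period eight theorem to every zero-sum $2\times2$ game with a unique mixed equilibrium, at least for small stakes, in the weaker form that typical orbits approach a periodic orbit or a smooth closed curve.

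We show that no such extension exists. We keep the game zero-sum and charge the Column player a fee for playing Heads. Suppose that the stake avoids an explicit sequence tending to zero, and that the fee is close enough to the level at which Heads becomes dominated. Then almost every orbit has a limit set of Hausdorff dimension close to two. Thus the dimension of a typical limit set, which is zero in Matching Pennies, can come arbitrarily close to the dimension of the whole strategy space. There are no stable periodic orbits, and the conclusions hold on an open set of games.

Complicated behavior is known for other learning rules. Chotibut, Falniowski, Misiurewicz and Piliouras [2021] prove chaos for multiplicative weights in a congestion game when the learning rate is large. Cheung and Piliouras [2019] prove volume expansion, in payoff coordinates, for multiplicative weights in zero-sum games. Pangallo, Sanders, Galla and Farmer [2022] find chaos numerically for experience-weighted attraction in $2\times2$ games. Hofbauer [2000] remarks that the Nash map can be chaotic with two pure strategies. We know of no earlier proof of chaos for the Nash map of a zero-sum $2\times2$ game.

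The reason for the chaos is that the Nash map revives a rare strategy quickly and abandons it slowly. Each revolution around the equilibrium consists of a few large steps followed by very many small ones. The outcome of the large steps depends on the phase at which the orbit begins them, and the number of small steps depends strongly on that outcome. This combination of a kick and a shear goes back to Zaslavsky [1978] and was developed by Wang and Young [2003]. In smooth systems it produces rounded folds, near which stable periodic orbits can appear. The positive parts in Nash's formula turn the folds into corners, as in the Lozi map studied by Misiurewicz [1980], and so expansion is never lost. We also borrow the cross form of a saddle map from Shilnikov [1967], and the growth argument for unstable curves from the theory of billiards (see Chernov and Markarian [2006]).

Section 2 describes the games and states the theorem. Section 3 contains the proofs, and Section 4 records what remains open.

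## 2 Taxing Pennies

Let $x$ and $y$ be the probabilities with which Row and Column play Heads. We consider the $2\times2$ games in which Heads earns Row $a(y-q)$ more than Tails, and earns Column $b(p-x)$ more than Tails, where $a,b>0$ and $0<p,q<1$. These games form an open set in the space of pairs of payoff matrices, and $a,b,p,q$ are continuous on it. The only equilibrium is $(p,q)$.

The main example is the zero-sum game
$$
R_x=-R_y=\frac c4\begin{bmatrix}3-4p&-1\\ 1-4p&1\end{bmatrix},\tag{1}
$$
for which $a=b=c$ and $q=1/2$. We call $c$ the *stake*. Ordinary Matching Pennies has $c=4$ and $p=1/2$. For $p<1/2$, Column pays Row an additional fee $c(1/2-p)$ whenever Column plays Heads.

Nash's rule adds to the weight of each pure strategy the positive part of its gain over the current mixed strategy, and then normalizes. If Heads has probability $x$ and advantage $d$, its new probability is
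$$
\mu(x,d)=\frac{x+(1-x)d}{1+(1-x)d}\quad(d\ge0),\qquad \mu(x,d)=\frac{x}{1-xd}\quad(d\le0).
$$
The Nash map of the unit square is therefore
$$
n(x,y)=\bigl(\mu(x,a(y-q)),\ \mu(y,b(p-x))\bigr).
$$

We divide the square, without the equilibrium, into four quadrants:
$$
\begin{aligned}
NW&=\{x<p,\ y\ge q\},& NE&=\{x\ge p,\ y>q\},\\
SW&=\{x\le p,\ y<q\},& SE&=\{x>p,\ y\le q\}.
\end{aligned}
$$
On each quadrant $n$ is given by one rational formula. We write $Dn(z)$ for the Jacobian matrix of the formula for the quadrant containing $z$, and $Dn^t(z)$ for the product of these matrices along the orbit. This is the true derivative whenever the orbit misses the lines $x=p$ and $y=q$, which is the case for almost every $z$.

The set of accumulation points of the orbit of $z$ is denoted by $\omega(z)$. A compact set is *stable* if each of its neighborhoods contains the forward orbits of all points of some smaller neighborhood.

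A stake $c>0$ is *admissible* if it is not one of the numbers $2\tan(\pi/j)$, $j=3,4,\dots$. The usual stake $c=4$ is admissible, and there are arbitrarily small admissible stakes.

**Theorem 1** *For every admissible stake $c$ there are constants $\delta_0>0$ and $K>1$ such that the Nash map of every game with*
$$
\delta:=p+|a-c|+|b-c|+|q-\tfrac12|<\delta_0
$$
*has the following properties.*

1. *For every point $z$ other than the equilibrium,*
$$
\frac1K\,p\log\frac1p\le\liminf_{t\to\infty}\frac{\log\|Dn^t(z)\|}{t}\le\limsup_{t\to\infty}\frac{\log\|Dn^t(z)\|}{t}\le K\,p\log\frac1p .
$$

2. *There is a compact set $\Lambda$ with $n(\Lambda)=\Lambda$ and*
$$
\dim_H\Lambda\ge 2-\frac{K}{\log(1/p)} .
$$

3. *The topological entropy of $n$ on $\Lambda$ is at least $K^{-1}p\log(1/p)$. Every integer greater than $K/p$ is the least period of a point of $\Lambda$.*

4. *The points $z$ with $\omega(z)\supset\Lambda$ form a residual subset of the square, of full Lebesgue measure.*

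5. *Every nonempty stable compact set contains $\Lambda$. No periodic orbit is stable, and none attracts a set of positive measure.*

Choose first a small admissible $c$ and then a small $p$ in (1). This gives, for every $\eta>0$, a zero-sum $2\times2$ game with all payoffs smaller than $\eta$ in absolute value, such that $\dim_H\omega(z)>2-\eta$ for almost every $z$. The same is true of all nearby games, zero-sum or not.

## 3 Proofs

Fix an admissible $c$. The letters $K$ and $\kappa$ denote large and small positive constants that may change from line to line. They, and the constants in $O(\cdot)$, depend only on $c$. We always assume that $\delta$ is small enough in terms of the constants already chosen. Note that $p\le\delta$.

Our maps are continuous and are pieced together from finitely many smooth maps. Two Lipschitz functions of one variable have equal derivatives almost everywhere on the set where they agree. Hence estimates for the Jacobians of the pieces may be integrated along any Lipschitz curve.

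The partial derivatives of $\mu$ are
$$
\begin{aligned}
\mu_x&=(1+(1-x)d)^{-2},& \mu_d&=(1-x)^2\mu_x&&(d\ge0),\\
\mu_x&=(1-xd)^{-2},& \mu_d&=x^2\mu_x&&(d\le0).
\end{aligned}\tag{2}
$$
So $Dn$ has positive diagonal entries, and the product of its off-diagonal entries is nonpositive. Its determinant is bounded away from zero. In particular, preimages of null sets are null.

Put
$$
\Sigma=\{(x,y):x<p,\ q\le y<\mu(q,b(p-x))\}.
$$

**Lemma 1** *The map $n$ is one-to-one. Every orbit other than the equilibrium runs cyclically through NW, NE, SE, SW, spending a finite positive time in each. Moreover, $n(z)\in\Sigma$ if and only if $z\in SW$ and $n(z)\in NW$.*

**Proof.** The function $\mu$ is strictly increasing in $x$ and nondecreasing in $d$. Suppose that $n(x,y)=n(\tilde x,\tilde y)$ and $x<\tilde x$. Equality of the first coordinates forces $y>\tilde y$, and then the second coordinates differ. So $x=\tilde x$, and then $y=\tilde y$.

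By the signs of $y-q$ and $p-x$, each quadrant is mapped into the union of itself and the next one. An orbit that stayed in one quadrant would be monotone in both coordinates. It would converge to a fixed point different from $(p,q)$, and there is none.

Write $n(x,y)=(x',y')$. In SW we have $x'\le x$ and $y<q$, so $y'<\mu(q,b(p-x'))$. In NW we have $x'\ge x$ and $y\ge q$, so $y'\ge\mu(q,b(p-x'))$. This gives the last claim. $\square$

For $z\in\Sigma$, let $t_{NE}<t_{SE}<t_{SW}<t_{NW}$ be the times at which the orbit next enters the four quadrants. We call this list the *itinerary* of $z$. The first return map of $\Sigma$ is $P(z)=n^{t_{NW}}(z)$.

We introduce
$$
r=1-\frac xp,\qquad u=2(y-q),\qquad v=\frac up,\qquad \lambda=\frac c2,\qquad \varepsilon=\lambda p .
$$
The coordinates $(r,v)$ suit the large steps, and $(r,u)$ suit the small ones. In the former,
$$
\Sigma=\{0<r\le1,\ 0\le v<\bar v(r)\},\qquad \bar v(r)=\frac{2b(1-q)^2r}{1+b(1-q)pr}=\lambda r(1+O(\delta)).
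$$
The upper edge $v=\bar v(r)$ is the image under $n$ of the lower edge $v=0$. The *phase* $\varphi=v/(\lambda r)$ of a point of $\Sigma$ lies in $[0,1+O(\delta)]$.

We begin with the large steps. By (2), on a bounded set in the coordinates $(r,v)$, the Jacobian of $n$ is $J_++O(\delta)$ in the northern quadrants and $J_-+O(\delta)$ in the southern ones, where
$$
J_+=\begin{bmatrix}1&-\lambda\\ \lambda&1\end{bmatrix},\qquad J_-=\begin{bmatrix}1&0\\ \lambda&1\end{bmatrix}.
$$
The origin is fixed, so
$$
n(z)=\Phi(z)+O(\delta|z|),\qquad \Phi(r,v)=(r-\lambda\max\{v,0\},\ v+\lambda r).\tag{3}
$$

If $(r,v)$ is identified with $r+\mathrm iv$, then $J_+$ is multiplication by $\zeta=1+\mathrm i\lambda$. Let $\alpha=\arctan\lambda$. Since $c$ is admissible, there is an integer $k\ge2$ with $k\alpha<\pi<(k+1)\alpha$. For $j=k,k+1$ put
$$
\beta_j=-\operatorname{Re}\zeta^j,\qquad \gamma_j=\operatorname{Im}\zeta^j,\qquad \rho_j(r,v)=\beta_jr+\gamma_jv .
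$$
Then $\gamma_k>0>\gamma_{k+1}$. Define
$$
\rho(z)=\max\{\rho_k(z),\rho_{k+1}(z)\}=r\,g(\varphi).
$$
The graph of $g$ is V-shaped. Its corner is at the point $\varphi_*\in(0,1)$ where $k\alpha+\arctan(\lambda\varphi_*)=\pi$. We have $\rho=\rho_k$ for $\varphi\ge\varphi_*$, and
$$
\min g=|\zeta^k(1+\mathrm i\lambda\varphi_*)|>1.
$$
For example, if $c=4$ then $g(\varphi)=\max\{3+8\varphi,\,11-4\varphi\}$.

**Lemma 2** *Let $z=(r,v)\in\Sigma$ and $j=t_{SE}(z)$. Then $j\in\{k,k+1\}$ and $n^{k+1}(z)\in SE$. With the source in coordinates $(r,v)$ and the target in coordinates $(r,u)$,*
$$
n^{k+1}(z)=(-\rho(z),0)+O(\delta r),\qquad Dn^{k+1}(z)=-\begin{bmatrix}\beta_j&\gamma_j\\0&0\end{bmatrix}+O(\delta).
$$

**Proof.** The number $z_i=\zeta^i(r+\mathrm iv)$ has modulus at least $r$ and argument in $[i\alpha,(i+1)\alpha+O(\delta)]$. Hence $\operatorname{Im}z_i\ge\kappa r$ for $1\le i<k$, and $\operatorname{Re}z_k\le-\kappa r$. In particular $\Phi^i(z)=z_i$ for $i\le k$.

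Since $\rho_{k+1}-\rho_k=\lambda\operatorname{Im}z_k$, the first coordinate of $\Phi(z_k)$ is $-\rho(z)$. Its second coordinate is at most $-\kappa r$. Indeed, if $\operatorname{Im}z_k\ge0$, then $\Phi(z_k)$ has argument in $[(k+1)\alpha,\pi+\alpha]$. Otherwise that coordinate is $\operatorname{Im}z_k-\lambda\rho(z)$.

By (3), $n^i(z)=\Phi^i(z)+O(\delta r)$ for $i\le k+1$. This locates the orbit as claimed. The Jacobian in the coordinates $(r,v)$ is $J_-^{k+1-j}J_+^j+O(\delta)$, whose first row is $-(\beta_j,\gamma_j)+O(\delta)$. Passing to $u$ multiplies the second row by $p$. $\square$

Next we turn to the small steps. Let
$$
f(x,y)=\left(\frac{x}{1+ax(q-y)},\ \mu(y,b(p-x))\right).
$$
This map equals $n$ in the south, and it continues the southern formula across $y=q$. Work in the coordinates $(r,u)$, on a fixed rectangle $\mathcal D=[-K,1]\times[-u_0,u_0]$ with $u_0<1$. Then (2) gives
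$$
Df=\mathrm{Id}+\varepsilon DV+O(\varepsilon\delta),\qquad f(z)=z+\varepsilon V(z)+O(\varepsilon\delta|z|),\tag{4}
$$
where
$$
V(r,u)=\bigl(-(1-r)^2u,\ \ r(1-u\operatorname{sgn}r)^2\bigr).
$$
The field $V$ is Lipschitz on $\mathcal D$ and smooth on each side of $r=0$. The first formula in (4) holds on each side separately, and the second follows by integrating it along rays. Let $Z(\tau,\rho)$ be the solution of $\dot Z=V(Z)$ that starts at $(-\rho,0)$.

**Lemma 3** *For $\rho>0$, the solution $Z(\cdot,\rho)$ reaches the axis $r=0$ at a point $(0,-s(\rho))$ at a time $Q(\rho)$. It then reaches the axis $u=0$ at $(S(\rho),0)$ at time $T(\rho)$, where*
$$
S=s\circ s,\qquad T=Q+Q\circ s .
$$
*These functions are smooth, and:*

1. *$0<S<1$, $S'>0$, and $S(\rho)/\rho$ is strictly decreasing, with limit $1$ as $\rho\to0$;*
2. *$Q'<0$ and $T'<0$, and $T$ is bounded near $0$.*

**Proof.** Put $(A,B)=(-r,-u)$ in the first of the two quadrants and $(A,B)=(-u,r)$ in the second. In both cases the equations become
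$$
\dot A=-(1+A)^2B,\qquad \dot B=(1-B)^2A .
$$
So it is enough to study this system with $A(0)=\rho$ and $B(0)=0$.

It has the first integral $h(A)+h(-B)$, where $h(t)=\log(1+t)-t/(1+t)$. Thus $s(\rho)\in(0,1)$ is determined by $h(-s)=h(\rho)$. The polar angle of $(A,B)$ increases at a rate of at least $(1-s)^2$, so $Q\le\pi/(2(1-s)^2)$. Also,
$$
\frac{h(t)}{th'(t)}=\int_0^1\theta\left(\frac{1+t}{1+\theta t}\right)^2d\theta .
$$
This exceeds $1/2$ for $t>0$ and is less than $1/2$ for $-1<t<0$. Differentiating $h(-s)=h(\rho)$ therefore gives $0<\rho s'/s<1$. Since $h(t)\sim t^2/2$ at $0$, we have $s(\rho)/\rho\to1$. This proves the first statement. For the second it remains to show that $Q'<0$.

Put $\sigma=1/(1+A)$ and $\nu=1/(1-B)$. Then $\dot\sigma=B$ and $\dot\nu=A$. This system is Hamiltonian, with energy $H=F(\sigma)+F(\nu)$, where $F(\sigma)=\sigma-1-\log\sigma$. During the time $[0,Q]$, the variable $\sigma$ increases from some value $1-\xi$ to $1$, and $\nu$ increases from $1$ to some value $1+\eta$. We first prove that
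$$
E:=\int_0^Q\bigl(A^2-(\nu-1)^2\bigr)\,d\tau>0 .\tag{5}
$$

Let $\Delta=\{\sigma\le1\le\nu,\ F(\sigma)+F(\nu)\le H\}$, and let $|\Delta|$ be its area. Since $A^2d\tau=A\,d\nu$ and $(\nu-1)^2d\tau=\nu(\nu-1)\,d\sigma$, we have
$$
E=\iint_\Delta(\sigma^{-2}-2\nu+1)\,d\sigma\,d\nu .
$$
The area element is $dH\,d\tau$. Using $\nu-1=B+(\nu-1)B$, we get
$$
\frac{dE}{dH}=\int_0^Q\bigl(2A+A^2-2B-2(\nu-1)B\bigr)d\tau
=2\eta-2\xi+\iint_\Delta\sigma^{-2}\,d\sigma\,d\nu-2|\Delta| .
$$
Since $\sigma\le1$ and $|\Delta|<\xi\eta$, this is greater than $2\eta-2\xi-\xi\eta$.

The last expression is nonnegative if $\xi\le2\eta/(2+\eta)$. That inequality is clear for $\eta\ge2$. For $\eta<2$ it follows from $F(1-\xi)=F(1+\eta)$ and
$$
\frac{d}{d\eta}\left[F\Bigl(\frac{2-\eta}{2+\eta}\Bigr)-F(1+\eta)\right]=\frac{8\eta}{(2-\eta)(2+\eta)^2}-\frac{\eta}{1+\eta}\ge0 .
$$
As $E\to0$ when $H\to0$, we obtain (5).

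Now let $\psi(\tau)$ be the derivative of $\sigma(\tau)$ with respect to $\sigma(0)$. It solves
$$
\frac{d}{d\tau}(\nu^2\dot\psi)+\frac{\psi}{\sigma^2}=0,\qquad \psi(0)=1,\quad\dot\psi(0)=0 .
$$
The function $B=\dot\sigma$ solves the same equation and is positive on $(0,Q]$. The Wronskian $\nu^2(\psi\dot B-\dot\psi B)$ is constant and equals $\rho$, so $\psi/B$ is strictly decreasing.

Suppose that $\psi(Q)\ge0$. Then $\psi>0$ on $[0,Q)$. Integrate Picone's identity
$$
\nu^2\dot\chi^2-\frac{\chi^2}{\sigma^2}=\nu^2\Bigl(\dot\chi-\frac{\chi\dot\psi}{\psi}\Bigr)^2+\frac{d}{d\tau}\Bigl(\frac{\nu^2\chi^2\dot\psi}{\psi}\Bigr)
$$
with $\chi=1-\sigma$. The boundary terms vanish, because $\dot\psi(0)=0$, $\chi(Q)=0$, and zeros of $\psi$ are simple. The left side integrates to $-E$, which contradicts (5). Hence $\psi(Q)<0$.

Differentiating $\sigma(Q)=1$ gives $\psi(Q)+B(Q)\,dQ/d\sigma(0)=0$. Since $\sigma(0)=1/(1+\rho)$, it follows that $Q'(\rho)<0$. $\square$

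We need only a bounded range of $\rho$. Fix a small $\tau_0>0$ and choose $\mathcal D$ so that the arcs $Z(\tau,\rho)$, $0\le\tau\le T(\rho)+\tau_0$, lie in a compact subset of its interior and cross $r=0$ only once. Along these arcs, $|Z|/\rho$ and the angular velocity lie between two positive constants.

The field $V$ is continuous and the crossing of $r=0$ is transversal. So $\partial_\rho Z$ exists, is continuous, and solves the usual variational equation. Differentiating $Z(Q(\rho),\rho)=(0,-s(\rho))$ and $Z(T(\rho),\rho)=(S(\rho),0)$ gives
$$
\partial_\rho Z(Q,\rho)=(-Q's,\,-s'),\qquad \partial_\rho Z(T,\rho)=(S',\,-T'S).\tag{6}
$$

For $t\ge k+1$ put $G_t=f^{\,t-k-1}\circ n^{k+1}$, with the source in coordinates $(r,v)$ and the target in coordinates $(r,u)$. For $z\in\Sigma$ we have $G_t(z)=n^t(z)$ as long as $t\le t_{NW}(z)$.

**Lemma 4** *Let $z\in\Sigma$, $\rho=\rho(z)$, $j=t_{SE}(z)$, and $k+1\le t\le(T(\rho)+\tau_0)/\varepsilon$.*

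1. *We have $G_t(z)=Z(\varepsilon t,\rho)+O(\delta\rho)$. Moreover,*
$$
\varepsilon t_{SW}=Q(\rho)+O(\delta),\qquad \varepsilon t_{NW}=T(\rho)+O(\delta),\qquad r(Pz)=S(\rho)(1+O(\delta)).
$$
2. *There is $r_0>0$, depending only on $c$, such that $P$ maps $\Sigma_0=\Sigma\cap\{r\ge r_0\}$ into itself and every $P$-orbit enters $\Sigma_0$.*
3. *If $z\in\Sigma_0$, then $DG_t(z)=\partial_\rho Z(\varepsilon t,\rho)\,[\beta_j\ \ \gamma_j]+O(\delta)$, where $\partial_\rho Z$ is written as a column.*

**Proof.** By Lemma 2, the error at $t=k+1$ is $O(\delta\rho)$. By (4), each further step multiplies the error by at most $1+K\varepsilon$ and adds $O(\varepsilon\delta\rho)$. There are $O(1/\varepsilon)$ steps, which gives the first estimate.

So the polar angles of $G_t(z)$ and $Z(\varepsilon t,\rho)$ differ by $O(\delta)$. The orbit starts in SE and, by Lemma 1, leaves the south only through SW. The bounds on the angular velocity now give the two entrance times, and hence the estimate for $r(Pz)$.

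Since $\min g>1$ and $S(\rho)/\rho\to1$, we can choose $r_0$ and $\kappa$ so that $S(r\min g)\ge(1+2\kappa)r$ for $r\le r_0$. As $S$ is increasing, $r(Pz)\ge(1+\kappa)\min\{r(z),r_0\}$. This proves the second statement.

For $z\in\Sigma_0$, the points $G_i(z)$ and $Z(\varepsilon i,\rho)$ lie on the same side of $r=0$ for all but $O(\delta/\varepsilon)$ values of $i$. By (4), the Jacobian of $f$ at $G_i(z)$ differs from the fundamental matrix of the variational equation over the corresponding time interval of length $\varepsilon$ by $O(\varepsilon\delta)$ at the ordinary steps. At the exceptional steps it differs by $O(\varepsilon)$. All these matrices have norm at most $1+K\varepsilon$, so the two products differ by $O(\delta)$. Composing with the Jacobian from Lemma 2 proves the third statement. $\square$

We record what (4), (6) and Lemma 4 say near the two crossing times, for $z\in\Sigma_0$. If $\varepsilon t=Q(\rho)+O(\delta)$, then
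$$
r(G_{t+1}z)-r(G_tz)=\varepsilon\bigl(s(\rho)+O(\delta)\bigr),\qquad D(r\circ G_t)=-Q'(\rho)s(\rho)\,[\beta_j\ \ \gamma_j]+O(\delta),\tag{7}
$$
and $t_{SW}\le t$ if and only if $r(G_tz)\ge0$. If $\varepsilon t=T(\rho)+O(\delta)$, then
$$
u(G_{t+1}z)-u(G_tz)=\varepsilon\bigl(S(\rho)+O(\delta)\bigr),\qquad D(u\circ G_t)=-T'(\rho)S(\rho)\,[\beta_j\ \ \gamma_j]+O(\delta),\tag{8}
$$
and $t_{NW}\le t$ if and only if $u(G_tz)\ge0$. By Lemma 3, the factors $-Q's$ and $-T'S$ are at least $\kappa$ on $\Sigma_0$.

Now write $P$ in the coordinates $(r,v)$ on both sides. The first row of $DP$ is $O(1)$, and the second is the row in (8) divided by $p$. So $\|DP\|\le K/p$ on $\Sigma_0$. If $\theta=O(\delta)$, then $DP$ takes the vector $(\theta,1)$ to a vector $(\theta_1,\theta_2)$ with
$$
|\theta_1|\le K,\qquad \frac1{Kp}\le|\theta_2|\le\frac Kp,\qquad \operatorname{sgn}\theta_2=\operatorname{sgn}\gamma_j .\tag{9}
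$$
Consequently there is a constant $C_0$, depending only on $c$, such that $DP$ preserves the cone $|dr|\le C_0p\,|dv|$.

**Proof of property 1.** By Lemmas 1 and 4, the orbit of $z$ reaches $\Sigma_0$, and all the Jacobians before that time are invertible. The next $i$ returns take between $i/(Kp)$ and $Ki/p$ steps. By (9) and the invariance of the cone, the norm of $DP^i$ lies between $(Kp)^{-i}$ and $(K/p)^i$. An incomplete revolution changes the norm by a factor bounded above and below independently of $i$. $\square$

An *unstable curve* is a graph $r=\Gamma(v)$ in $\Sigma_0$, over a nondegenerate interval, with Lipschitz constant at most $C_0p$. Its *length* $|\Gamma|$ is the length of that interval, which is less than $2\lambda$. The curve is *full* if its closure meets both the lower and the upper edge of $\Sigma$. By (9), a subarc on which $t_{SE}$ and $t_{NW}$ are constant is mapped by $P$ onto an unstable curve, and its length is multiplied by at least $1/(Kp)$.

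**Lemma 5** *There are constants $L$ and $m_0$, depending only on $c$, with the following properties.*

1. *An unstable curve of length at most $Lp$ is a union of at most $m_0$ arcs or points on each of which the itinerary is constant.*
2. *An unstable curve of length at least $Lp$ has a subarc that $P$ maps onto a full curve.*

**Proof.** Take $L>8\lambda K$, with $K$ from (9), and consider an unstable curve of length at most $Lp$.

For $1\le i\le k$, the derivative of $n^i$ along the curve, in the coordinates $(r,v)$, is $(-\operatorname{Im}\zeta^i,\operatorname{Re}\zeta^i)+O(\delta)$. Here $\operatorname{Im}\zeta^i>0$ and $\operatorname{Re}\zeta^k<0$. So the functions $r\circ n^i$ and $v\circ n^k$ are strictly decreasing along the curve. Hence $t_{NE}$ and $t_{SE}$ are monotone, and they take at most $k+1$ values.

On a subarc where $t_{SE}$ is constant, $\rho$ varies by $O(p)$. So one window of times serves in (7) for all points of the subarc, and likewise in (8). For $t$ in the first window, $r\circ G_t$ is strictly monotone along the subarc, in a direction independent of $t$, and it varies by $O(p)$. It increases by at least $\kappa p$ when $t$ increases by one. Thus $t_{SW}$ is monotone and takes a bounded number of values. By (8), the same holds for $t_{NW}$. This proves the first statement.

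For the second, choose a subarc of length $Lp/2$ on which $t_{SE}$ is constant, and cut it according to the value of $t_{NW}$. The images of the pieces have total length at least $L/(2K)>4\lambda$, so there are at least three pieces. Take a middle one, with $t_{NW}=t$. At one of its ends $u\circ G_t=0$, so that $G_t$ takes this end to the lower edge. At the other end $u\circ G_{t-1}=0$, so that $G_t$ takes this end to the upper edge. $\square$

We now construct $\Lambda$. Fix $\varphi_0\in(\varphi_*,1)$ and put $g_0=g(\varphi_0)$. By Lemma 3, the increasing map $r\mapsto S(g_0r)$ has a unique fixed point $r^*\in(r_0,1)$, and its iterates converge to $r^*$ uniformly on $[r_0,1]$. Put $\rho^*=g_0r^*$ and $M=2S'(\rho^*)$.

Near the point with $r=r^*$ and $\varphi=\varphi_0$ we use $(r,\rho)$, with $\rho=\rho_k(r,v)$, as linear coordinates. Let
$$
I=[\rho^*-\ell,\rho^*+\ell],\qquad \Pi=\{|r-r^*|\le M\ell,\ \rho\in I\}.
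$$
We fix $\ell\in(0,\rho^*/2)$, depending only on $c$, so small that:

* (i) $\Pi\subset\{r_0<r<1,\ \varphi_*<\varphi<1\}$;
* (ii) $|S(\rho)-r^*|\le\frac34M\ell$ for $\rho\in I$;
* (iii) for $\rho,\tilde\rho\in I$ we have $|T(\rho)-T(\tilde\rho)|\le\min\{\tau_0,Q(\rho)/2\}$, and the $u$-component of $\partial_\rho Z(T(\tilde\rho),\rho)$ is at least $-T'(\rho^*)S(\rho^*)/2$;
* (iv) the $v$-component of $\Phi^{k+1}$ varies by less than $\lambda\rho^*/4$ on $\Pi$.

For small $\delta$ we then have $\Pi\subset\Sigma_0$, and $t_{SE}=k$ on $\Pi$.

Let $\mathcal T=\{t_-,\dots,t_+\}$ be the set of integers $t$ such that $\varepsilon t=T(\hat\rho_t)$ for some $\hat\rho_t$ with $|\hat\rho_t-\rho^*|\le\ell/2$. Let $N$ be its cardinality. Since $T'<0$,
$$
N\ge\kappa/p,\qquad (1+\kappa)t_-\le t_+\le K/p .\tag{10}
$$
A finite or infinite $P$-orbit $(z_i)$ *follows* the word $(t_i)$ if all its points lie in $\Pi$ and $z_{i+1}$ is reached from $z_i$ with return time $t_i\in\mathcal T$.

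**Lemma 6**

1. *Every sequence in $\mathcal T^{\mathbb Z}$ is followed by exactly one bi-infinite orbit. If two orbit segments follow the same word of length $2m$, their middle points are within $K2^{-m}$ of each other.*
2. *Given an unstable curve and a finite word in $\mathcal T$, some point of the curve has a $P$-orbit containing a segment that follows the word.*

**Proof.** Fix $t\in\mathcal T$ and write $G_t(r,\rho)=(R,U)$ on $\Pi$. By Lemma 4, the derivatives of $R$ and $U$ with respect to $r$ are $O(\delta)$. Their derivatives with respect to $\rho$ are bounded, and $\partial U/\partial\rho\ge\kappa$ by (iii). The image has $\rho_k$-coordinate $\rho'$ exactly when
$$
U+\frac{p}{\gamma_k}(\beta_kR-\rho')=0 .
$$
For $\rho'\in I$, the left side is within $O(\delta)$ of the $u$-component of $Z(\varepsilon t,\rho)$, which vanishes at $\rho=\hat\rho_t$.

So for every $(r,\rho')\in\Pi$ the equation has exactly one solution $\rho\in I$. This solution is $\hat\rho_t+O(\delta)$, and it is an $O(\delta)$-Lipschitz function of $(r,\rho')$. The corresponding value $r'=R(r,\rho)$ is $S(\hat\rho_t)+O(\delta)$, and it is also $O(\delta)$-Lipschitz. By (ii), the map
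$$
X_t(r,\rho')=(r',\rho)
$$
sends $\Pi$ into itself. It contracts the maximum norm by a factor of at most $1/2$.

We check that $t$ is the true return time of $z=(r,\rho)$. We have $\varepsilon t=T(\rho)+O(\delta)$, so (8) applies. The point $G_tz$ lies in $\Pi$, so its phase $\varphi'$ lies in $[\kappa,1-\kappa]$. Thus $v(G_tz)>0$, while
$$
v(G_{t-1}z)=\lambda r'(\varphi'-1)+O(\delta)<0 .
$$
Hence $t_{NW}(z)=t$.

It follows that a sequence $z_i=(r_i,\rho_i)$ in $\Pi$ is an orbit following $(t_i)$ if and only if
$$
(r_{i+1},\rho_i)=X_{t_i}(r_i,\rho_{i+1})\quad\text{for all } i.\tag{11}
$$
This is a fixed point equation for a contraction of $\Pi^{\mathbb Z}$, so it has a unique solution. For two finite solutions, the distances $d_i$ between corresponding points satisfy $d_i\le\frac12\max\{d_{i-1},d_{i+1}\}$ at interior indices. This proves the first statement.

Now take an unstable curve. If its length is at most $Lp$, then by Lemma 5 the image of one of its pieces is longer by a factor of at least $1/(m_0Kp)>2$. Repeating this, we reach a curve of length at least $Lp$, and then a full curve.

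On a full curve, $r=r_1+O(p)$ for some $r_1\in[r_0,1]$. Apply Lemma 5 to a subarc of length $Lp$ through the point of phase $\varphi_0$. By Lemma 4, we get a full curve on which $r=S(g_0r_1)+O(\delta)$. After a number of repetitions that depends only on $c$, we have a full curve on which $|r-r^*|\le M\ell$.

This curve crosses $\Pi$ as a continuous graph $r=\Gamma(\rho)$, $\rho\in I$. For a word $t_0,\dots,t_{m-1}$, add to (11) the equations $r_0=\Gamma(\rho_0)$ and $\rho_m=\rho^*$. The result is a fixed point equation for a continuous map of $\Pi^{m+1}$ into itself. Brouwer's theorem gives a solution. $\square$

Let $\Lambda_0\subset\Pi$ be the set of the points $z_0$ of all the bi-infinite orbits in Lemma 6. Since $n$ is one-to-one, such a point determines its sequence. So $\Lambda_0$ is compact, and $P$ on $\Lambda_0$ is conjugate to the shift on $\mathcal T^{\mathbb Z}$. Put
$$
\Lambda=\bigcup_{0\le i<t_+}n^i(\Lambda_0).
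$$
This set is compact, $n(\Lambda)=\Lambda$, and $\Lambda\cap\Sigma=\Lambda_0$.

**Proof of property 2.** Let $|\cdot|$ be the Euclidean norm in the coordinates $(r,v)$, and let $|\cdot|_u$ be the one in $(r,u)$. Then $p|\cdot|\le|\cdot|_u\le|\cdot|$. We use three facts.

* By Lemma 4, $|G_tz-G_t\tilde z|_u\le K|z-\tilde z|$ on $\Pi$ for $t\in\mathcal T$.
* On the convex set $\Pi$, the Jacobian of $n^{k+1}$ is $J_-J_+^k+O(\delta)$. So $|n^{k+1}z-n^{k+1}\tilde z|\ge\kappa|z-\tilde z|$ there.
* By (4), $f-\mathrm{Id}$ is $O(\varepsilon)$-Lipschitz on $\mathcal D$. So $|f^iw-f^i\tilde w|_u\ge\kappa|w-\tilde w|_u$ for $i\le t_+$, as long as both orbits stay in $\mathcal D$.

Let $z,\tilde z\in\Lambda_0$ have return times $t\le\tilde t$. If $t=\tilde t$, these facts give
$$
\frac pK|z-\tilde z|\le|Pz-P\tilde z|\le\frac Kp|z-\tilde z| .\tag{12}
$$
If $t<\tilde t$, we claim that
$$
|z-\tilde z|\ge\frac pK\qquad\text{and}\qquad|Pz-P\tilde z|\ge\frac pK .\tag{13}
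$$
The first inequality holds because $u(G_tz)\ge\kappa p$, whereas $u(G_t\tilde z)<0$.

For the second, put $w=n^{k+1}z$ and $\tilde w=n^{k+1+\tilde t-t}\tilde z$. The map $f^{\,t-k-1}$ takes these points to $Pz$ and $P\tilde z$. By (iii), the orbit of $\tilde z$ is still in SE at $\tilde w$, and $v$ decreases along orbits in SE. Using (3) and (iv), we find
$$
v(\tilde w)\le v(n^{k+2}\tilde z)=v(n^{k+1}\tilde z)-\lambda\rho(\tilde z)+O(\delta)\le v(w)-\kappa .
$$
So $|w-\tilde w|_u\ge\kappa p$, and the third fact gives the second inequality in (13).

Suppose that the sequences of $z$ and $\tilde z$ agree for $-m\le i<m$ but differ at $i=m$ or at $i=-m-1$. Then (12) and (13) give $|z-\tilde z|\ge(p/K)^{m+1}$. Thus a subset of $\Lambda_0$ of diameter less than $(p/K)^m$ lies in a single cylinder of length $2m$.

Such a cylinder has mass $N^{-2m}$ for the uniform Bernoulli measure. Hence every subset of small diameter $d$ has mass at most $N^2d^{\,\vartheta}$, where $\vartheta=2\log N/\log(K/p)$. Summing over any cover by small sets shows that $\dim_H\Lambda_0\ge\vartheta$. By (10), $\vartheta\ge2-K/\log(1/p)$, after enlarging $K$. $\square$

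**Proof of property 3.** The uniform Bernoulli measure on $\Lambda_0$ extends to an $n$-invariant probability measure on $\Lambda$. By the formula of Abramov [1959], its entropy is the entropy $\log N$ of the return map divided by the mean return time. This is at least $(\log N)/t_+$. Now use (10) and the fact that topological entropy bounds the entropy of every invariant measure.

By (10), the open intervals $(mt_-,mt_+)$, $m\ge2$, cover all integers greater than $K/p$. An integer in such an interval is the sum of a nonconstant nondecreasing word of length $m$ in $\mathcal T$. Such a word is not a power of a shorter one. Repeating it periodically gives a point of $\Lambda_0$ whose least period under $n$ is the given integer. $\square$

**Proof of property 4.** The game is now fixed, and constants denoted by $C$ may depend on it.

We first need bounded distortion. There are finitely many itineraries in $\Sigma_0$. For each of them, $P=(P_1,P_2)$ is a fixed composition of rational maps with bounded second derivatives. Let $r=\Gamma(v)$ be a $C^2$ unstable curve with constant itinerary, and put $X(v)=P_1(\Gamma(v),v)$ and $Y(v)=P_2(\Gamma(v),v)$. The second derivative of the image curve is $(X''Y'-X'Y'')/(Y')^3$. By (9) and the bounds on $DP$, its absolute value is at most
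$$
Kp^2|\Gamma''|+C\le\tfrac12|\Gamma''|+C .
$$
So all the curves obtained from a segment $r=\text{const}$ by repeatedly cutting and applying $P$ have uniformly bounded second derivatives. On them, $\log|Y'|$ is $C$-Lipschitz.

Lengths shrink geometrically backward in time. Therefore, on any subarc of the segment where the first $i$ itineraries are constant, the derivative of $v\circ P^i$ varies by a factor bounded independently of $i$.

Let $\mathcal U$ be an open set that meets $\Lambda$, and let $W$ be the set of points whose forward orbits miss $\mathcal U$. The set $W$ is closed and forward invariant. By Lemma 6, applied to long central words of a suitable point of $\Lambda_0$, *no unstable curve is contained in $W$*. We claim that $W$ is a null set.

Suppose that $W$ meets a segment $\Gamma=\{r=\text{const}\}$ of $\Sigma_0$ in a set of positive length. For $z\in\Gamma$, let $\Gamma_i(z)$ be the maximal subarc containing $z$ on which the first $i$ itineraries are constant. By Lemma 5, these arcs form a finite partition of $\Gamma$ for each $i$. Also,
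$$
|\Gamma_i(z)|\le(Kp)^i|P^i\Gamma_i(z)| .
$$
Fix $i_0$ and consider the points for which $|P^i\Gamma_i(z)|\le Lp$ for all $i\ge i_0$. By Lemma 5, at level $i$ they are covered by at most $Cm_0^{\,i-i_0}$ arcs, each of length at most $Lp(Kp)^i$. Since $m_0Kp<1$, they form a null subset of $\Gamma$.

Hence there is a density point $z$ of $W\cap\Gamma$ such that $|P^i\Gamma_i(z)|>Lp$ for infinitely many $i$. The arcs $\Gamma_i(z)$ shrink to $z$, so the proportion of $W$ in them tends to $1$. By bounded distortion and forward invariance, the proportion of $W$ in $P^i\Gamma_i(z)$ also tends to $1$.

By the Arzelà–Ascoli theorem, some sequence of subarcs of these curves, each of length $Lp$, converges to a $C_0p$-Lipschitz graph in the closure of $\Sigma_0$. This graph lies in $W$, since $W$ is closed. It meets the upper edge in at most one point, so it contains an unstable curve. This is a contradiction.

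By Fubini's theorem, $W\cap\Sigma_0$ is null. Every orbit except the equilibrium enters $\Sigma_0$, and preimages of null sets are null. So $W$ is null, as claimed.

Each set $n^{-i}(W)$ is closed and null, and hence nowhere dense. Every orbit starting outside their union visits $\mathcal U$ infinitely often. Let $\mathcal U$ run through the members of a countable base that meet $\Lambda$. We conclude that $\omega(z)\supset\Lambda$ outside a set that is both null and meager. $\square$

**Proof of property 5.** By property 4, every neighborhood of a nonempty stable compact set contains a point $z$ with $\omega(z)\supset\Lambda$. By stability, $\Lambda$ lies in the closure of every neighborhood of the set, and so in the set itself. Since $\Lambda$ is infinite, no periodic orbit is stable. By property 4 again, the points attracted to a periodic orbit form a null set. $\square$

## 4 Conclusion

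A unique completely mixed equilibrium, the zero-sum property and small stakes do not, even together, make the Nash dynamics simple. In the family (1), at any admissible stake, the Hausdorff dimension of the limit set of almost every orbit tends to two as $p\to0$. Hence no bound below two can hold for all zero-sum $2\times2$ games. In the mass action interpretation, the number of periods that the two populations need to complete a cycle never settles down. For almost every initial state, the successive cycle lengths contain every finite word in an alphabet of about $1/p$ consecutive integers, up to a constant factor.

The theorem is asymptotic, and we have not computed how large the fee must be. It does not cover the stakes $2\tan(\pi/j)$. At those stakes the large steps make an exact half turn in the limit, and the function $g$ is constant. We also leave open whether almost all orbits have the same limit set and the same statistics, and whether the dimension of a limit set can equal two.
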